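# The Deterministic Identification Capacity of the ISI-Poisson Channel with Sublinearly Growing Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic identification (DI) over the discrete-time Poisson channel with inter-symbol interference (ISI), a model for molecular communication with counting receivers. The channel has a fixed positive background intensity, peak and average input constraints, and $K\le n^\kappa$ known, uniformly bounded taps, where $n$ is the codeword length and $0\le\kappa<1$. In the scale $2^{(n\log n)R}$, the best previous bounds on the capacity were $(1-\kappa)/4$ and $(1+\kappa)/2$.

We determine the capacity for every such sequence of tap vectors by an $n$-letter log-determinant formula. We also determine the logarithm of the largest code size to within $O(n)$. If the first tap is bounded away from zero, as in the proof of the earlier lower bound, the capacity lies in $[(1-\kappa)/2,\,1/2]$, and every value in this interval occurs. Under the same condition, it equals $1/2$ for absorbing receivers and $(1-\gamma)/2$ for unimodal impulse responses whose taps sum to $n^{\gamma+o(1)}$.

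## 1 Introduction

In molecular communication (MC), a transmitter releases molecules and a receiver counts those that reach it. Molecules linger in the medium, so one release affects many later counts. The standard model is the discrete-time Poisson channel (DTPC) with ISI. In many MC tasks the receiver only has to decide whether one particular message was sent. This is the identification problem of Ahlswede and Dueck [1]. We consider its deterministic version, with a channel memory that may grow with the codeword length.

### 1.1 Related Work on Identification Capacity

Salariseddigh, Jamali, Pereg, Boche, Deppe and Schober [2] introduced DI over the DTPC with $K=n^\kappa$ taps. Their main theorem places the capacity between $(1-\kappa)/4$ and $3/2+\kappa$. They later treated sets of target messages [3]. Zhao, Colomer, Boche and Deppe [4], working with absorbing receivers, lowered the upper bound. To our knowledge, the best bounds so far are
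$$\frac{1-\kappa}{4}\le \mathbb C_{DI}\le\frac{1+\kappa}{2}.\tag{1}$$

For the memoryless DTPC, Colomer, Deppe, Boche and Winter proved the upper bound $1/2$ [5]. Building on galaxy codes [6], they then attained rate $1/2$ with layered codes and projection tests, first on the Gaussian channel [7] and then on the Bernoulli and Poisson channels [8]. Huffmann and Boche [9] obtained capacity $1/2$ for additive Gaussian noise with memory. Lower and upper bounds are also known for Gaussian channels with growing ISI [10] and for affine Poisson channels [11].

Growing ISI acts on a Poisson channel in two ways. It filters the signal, and it raises the noise variance by an amount that depends on the codeword and may be polynomial in $n$. An exact answer has to account for both.

### 1.2 Contributions

The following results hold for the model of Section 2.1.

- **Capacity for Arbitrary Taps.** Theorem 1 expresses the capacity through the Fisher information matrix. It gives the optimal log code size to within $O(n)$ whenever the two error bounds sum to less than one.
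- **Sharp Capacity Bounds.** For a first tap bounded away from zero, Theorem 2 replaces (1) by $(1-\kappa)/2\le\mathbb C_{DI}\le1/2$. Neither bound can be improved in terms of $\kappa$ alone.
- **Closed Forms.** Under the same condition, the capacity is $1/2$ for absorbing receivers and $(1-\gamma)/2$ for unimodal taps with sum $n^{\gamma+o(1)}$. Thus growing ISI can strictly reduce the capacity. For a bounded tap sum we give a spectral formula that needs no condition on the first tap.
- **Proof Technique.** The converse counts the cells of a randomly shifted hyperplane arrangement. For unimodal taps, it bounds the total variation of the square root of the received intensity. The achievability proof thins a packing until a few linear tests identify each codeword.

Several ingredients come from earlier work. The use of one projection test per distance scale is from [6–8]. The thinning uses random ball partitions [12] and keeps the points that are padded at every scale, as Mendel and Naor do [13]. The minimum-distance step of the converse is from [4, 5]. Estimating covering numbers by volumes of all dimensions goes back to Vitushkin; see [14], and [15] for related results on intrinsic volumes.

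### 1.3 Organization

Section 2 defines the model and the quantities in our formulas. Section 3 states the results and proves achievability and the converse. Section 4 lists open questions. Three lemmas are proved in the appendices.

### 1.4 Notations

We write $[\![n]\!]=\{1,\dots,n\}$ and $a^+=\max(a,0)$. The logarithm $\log$ has base 2, and $\|\cdot\|$ is the Euclidean norm. Scalar functions and inequalities apply to vectors coordinatewise. The identity matrix is $\mathrm{Id}$, and $\preceq$ is the positive semidefinite order. For index sets $I,J$, we write $x_J$ for a subvector, $H_{IJ}$ for a submatrix and $F_J$ for $F_{JJ}$. Empty products, empty determinants and zero-dimensional volumes equal 1.

## 2 System Model and Preliminaries

### 2.1 System Model

Fix $\lambda,\bar\rho,P_{\max},P_{\rm avg}>0$ and $\kappa\in[0,1)$. For each $n\ge2$, the channel has $K\le n^\kappa$ taps $\rho_0,\dots,\rho_{K-1}\in[0,\bar\rho]$. The taps may depend on $n$ in any way, and both terminals know them. In [2], $\rho_k=p_kT_s$, where $p_k\in(0,1]$ is an observation probability and $T_s$ is the symbol duration.

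Put $N=n+K-1<2n$. Let $H$ be the $N\times n$ matrix with $H_{tj}=\rho_{t-j}$, where taps outside the stated range are zero. An input $x\in\mathbb R^n$ is admissible if
$$0\le x_j\le P_{\max}\ \text{ for all } j,\qquad \frac1n\sum_{j=1}^nx_j\le P_{\rm avg}.$$
Given $x$, the outputs are independent, with
$$Y_t\sim\mathrm{Pois}(\mu_t(x)),\qquad \mu_t(x)=\lambda+(Hx)_t,\qquad t\in[\![N]\!].\tag{2}$$
We denote their joint law by $V(\cdot|x)$ and put $s(x)=\sqrt{\mu(x)}\in\mathbb R^N$.

The *gain* and the *frequency response* are
$$G=\sum_k\rho_k,\qquad \hat\rho(\theta)=\sum_k\rho_ke^{2\pi \mathrm ik\theta}.$$
The taps are *unimodal* if they are nondecreasing up to some index and nonincreasing from that index on. Monotone taps are included.

Some results use the further condition
$$\rho_0\ge\underline\rho\quad\text{for a constant }\underline\rho>0.\tag{L}$$
The error analysis in [2] also treats $\rho_0$ as a positive constant. Corollary 2 shows that the lower bound in (1) can fail without (L).

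### 2.2 DI Coding for the DTPC

**Definition 1.** An $(n,M,e_1,e_2)$ DI code consists of admissible codewords $c_1,\dots,c_M$ and sets $\mathcal T_1,\dots,\mathcal T_M\subset\mathbb N_0^N$ such that
$$V(\mathcal T_i|c_i)\ge1-e_1\ \text{ for all } i,\qquad V(\mathcal T_j|c_i)\le e_2\ \text{ for all } i\ne j.$$
Let $M^*=M^*(n,e_1,e_2)$ be the largest possible $M$. A rate $R\ge0$ is achievable if, for all $e_1,e_2>0$, we have $M^*\ge2^{(n\log n)R}$ for all large $n$. The capacity $\mathbb C_{DI}$ is the supremum of the achievable rates.

From now on, $e_1,e_2>0$ are fixed and $\delta:=1-e_1-e_2>0$. Constants in $O(\cdot)$ may depend on $e_1,e_2$, on the fixed parameters above, and on constants in the hypotheses of a statement. They do not otherwise depend on $n$, $K$ or the taps.

### 2.3 Fisher Information and Volumes

The Fisher information matrix of (2) is
$$F(x)=H^{\mathsf T}\operatorname{diag}(\mu(x))^{-1}H.$$
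For $J\subset[\![n]\!]$ and $a>0$, let $Q_J(a)$ be the set of $x\in[0,a]^n$ that vanish outside $J$. With $X=\operatorname{diag}(x)$, define
$$\Theta_n=\max_{x\in[0,1]^n}\sqrt{\det\big(\mathrm{Id}+nXF(x)X\big)},\tag{3}$$
$$\Phi_n=\sum_{J\subset[\![n]\!]}n^{|J|/2}\int_{Q_J(1)}\sqrt{\det F_J(x)}\,dx_J,\tag{4}$$
$$S(b)=\frac12\int_0^1\log\big(1+b|\hat\rho(\theta)|^2\big)\,d\theta.\tag{5}$$

The coding proofs use a variant of $\Phi_n$. For $I\subset[\![N]\!]$ and $J\subset[\![n]\!]$ with $|I|=|J|=k$, put
$$\psi_{IJ}(a)=\int_{Q_J(a)}|\det H_{IJ}|\prod_{t\in I}\mu_t(x)^{-1/2}\,dx_J,\qquad \Psi(a)=\sum_{|I|=|J|}n^{|J|/2}\psi_{IJ}(a).$$
Suppose that $\det H_{IJ}\ne0$, and fix the coordinates of $x\ge0$ outside $J$. The map $x_J\mapsto s_I(x)$ is an invertible affine map followed by coordinatewise square roots. It is therefore injective, with absolute Jacobian
$$2^{-k}|\det H_{IJ}|\prod_{t\in I}\mu_t(x)^{-1/2}.\tag{6}$$
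In particular,
$$\psi_{IJ}(a)=2^k\operatorname{Vol}\big(s_I(Q_J(a))\big).\tag{7}$$

The Cauchy–Binet formula gives $\det F_J=\sum_I(\det H_{IJ})^2\prod_{t\in I}\mu_t^{-1}$. This sum has at most $2^N$ terms, so $\Phi_n\le\Psi(1)\le2^{N/2}\Phi_n$. Since $\mu$ is nondecreasing in $x$, rescaling the integrals gives $\Psi(a)\le\Psi(b)\le(b/a)^n\Psi(a)$ for $a\le b$. Hence, for each fixed $a>0$,
$$\log\Psi(a)=\log\Phi_n+O(n).\tag{8}$$

**Lemma 1.** *For all taps,*
$$\Theta_n\le\Phi_n\le\Big(1+\sqrt2\,\big(1+\ln(1+G/\lambda)\big)\Big)^n\,\Theta_n,\tag{9}$$
$$nS\Big(\frac n{\lambda+G}\Big)\le\log\Phi_n\le NS\Big(\frac n\lambda\Big)+\frac n2.\tag{10}$$

The proof is in Appendix A.

## 3 DI Capacity of the DTPC

### 3.1 Main Results

**Theorem 1.** *For the channel of Section 2.1, with any $K\le n^\kappa$ taps in $[0,\bar\rho]$,*
$$\log M^*=\log\Phi_n+O(n)=\log\Theta_n+O\big(n\log\log(4+G)\big).\tag{11}$$
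*Consequently,*
$$\mathbb C_{DI}=\liminf_{n\to\infty}\frac1{2n\log n}\max_{x\in[0,1]^n}\log\det\big(\mathrm{Id}+nXF(x)X\big).\tag{12}$$

*Proof.* The first equality in (11) follows from (8), the achievability bound (17) and the converse bound (21). The second follows from (9). Since $G\le\bar\rho n$, the error terms are $o(n\log n)$, which gives (12). ∎

**Theorem 2.** *Assume also (L), and let $\gamma=\limsup_{n\to\infty}\log G/\log n\in[0,\kappa]$. Then*
$$\frac n2\log\frac nG-O(n)\le\log M^*\le\frac n2\log n+O(n),\tag{13}$$
*and hence*
$$\frac{1-\kappa}2\le\frac{1-\gamma}2\le\mathbb C_{DI}\le\frac12.\tag{14}$$
*Both sides of (13) are attained:*

*(a) If the taps are unimodal, then $\log M^*=\frac n2\log\frac nG+O(n)$ and $\mathbb C_{DI}=(1-\gamma)/2$.*

*(b) For $K=\lfloor n^\kappa\rfloor$, there are tap vectors in $[\bar\rho/2,\bar\rho]^K$ with $\log M^*=\frac n2\log n+O(n)$. For these, $\mathbb C_{DI}=1/2$ although $\gamma=\kappa$.*

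*Proof.* The lower bounds are proved in Section 3.2 and the upper bounds in Section 3.3. ∎

**Remark 1.** Under (L), Theorem 2 covers the following cases.

- **Constant $K$.** The capacity is $1/2$. For $K=1$ this is the result of [5, 8].
- **Absorbing receivers.** If $\sum_kp_k\le1$ and $T_s$ is fixed, then $G$ is bounded and $\mathbb C_{DI}=1/2$ for every $\kappa<1$. This closes the gap in the model of [4]. In this case the upper bound also follows by inserting $G=O(1)$ into the argument of [4].
- **Power-law taps.** Let $K=\lfloor n^\kappa\rfloor$ and $\rho_k=\bar\rho(k+1)^{-\alpha}$ with $\alpha\ge0$. Then
$$\mathbb C_{DI}=\frac{1-\kappa(1-\alpha)^+}{2}.$$
Flat taps give $(1-\kappa)/2$. As $\alpha$ runs over $[0,1]$, the capacity takes every value in $[(1-\kappa)/2,1/2]$.

**Corollary 1 (Bounded Gain).** *If $G$ is bounded, with or without (L), then*
$$\log M^*=\frac n2\int_0^1\log\big(1+n|\hat\rho(\theta)|^2\big)\,d\theta+O(n).$$

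*Proof.* Both values of $S$ in (10) equal $S(n)+O(1)$. Also $(N-n)S(n)=O(K\log n)=O(n)$. Now apply (11). ∎

The next corollary concerns a symbol duration that shrinks as the number of taps grows.

**Corollary 2 (Effective Identification Rate).** *Fix $T_{\rm cir}>0$. Let $K=\lfloor n^\kappa\rfloor$, $T_s=T_{\rm cir}/K$ and $\rho_k=p_kT_s$, where $p_k\in[0,1]$ and $p_0$ is bounded away from zero. Suppose that $(p_k)$ is unimodal or that $\sum_kp_k\le1$. Then, with $\lambda,P_{\max},P_{\rm avg}$ fixed, $\mathbb C_{DI}=(1/2-\kappa)^+$ and*
$$\frac{\log M^*}{nT_s}=\frac K{T_{\rm cir}}\Big[\Big(\frac12-\kappa\Big)^{+}\log n+O(1)\Big].$$

*Proof.* Since $G\le T_{\rm cir}$, Corollary 1 applies. Jensen's formula for the polynomial $\sum_k\rho_kz^k$ gives
$$\int_0^1\log|\hat\rho(\theta)|\,d\theta\ge\log\rho_0.\tag{15}$$
Thus $S(n)\ge\frac12(\log(n\rho_0^2))^+$.

For the other direction, $|\hat\rho(\theta)|\le T_s/|\sin\pi\theta|$. This is clear if $\sum_kp_k\le1$. In the unimodal case it holds because the coefficients of $(1-z)\sum_kp_kz^k$ have absolute sum $2\max_kp_k\le2$. As $\log|\sin\pi\theta|$ is integrable, $S(n)\le\frac12\log(1+nT_s^2)+O(1)$. Both bounds equal $(1/2-\kappa)^+\log n+O(1)$. ∎

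For $\kappa>1/3$, this capacity is smaller than $(1-\kappa)/4$. The effective-rate lower bound in [2, Corollary 1] therefore does not extend to this scaling, in which the taps shrink with $T_s$.

**Remark 2 (Silent Slots).** For unbounded gain, the spectral lower bound in (10) need not give the capacity. Let $K=\lfloor n^\kappa\rfloor$ with $\kappa>1/2$, and let $n$ be large. Put $\rho_k=1$ if $k$ is even or $k=1$, and $\rho_k=1/K$ otherwise. Then $G\ge K/2$ and $|\hat\rho(\theta)|\le2+1/|\sin2\pi\theta|$. The spectral bound thus gives a rate of at most $(1-\kappa)/2<1/4$.

Now let $J$ be the set of odd input slots and $I=J+1$. The matrix $H_{IJ}$ is triangular with unit diagonal, and $\mu_t\le\lambda+2$ on $Q_J(1)$ for $t\in I$. Hence $\Psi(1)\ge(n/(\lambda+2))^{|J|/2}$ and $\mathbb C_{DI}\ge1/4$. Leaving half of the slots silent removes enough noise to beat the spectral bound.

### 3.2 Achievability

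The proof has two steps. **Step 1:** we construct a packing of size at least $2^{-O(n)}\Phi_n$ and thin it by a factor $2^{O(n)}$. **Step 2:** we identify the remaining codewords by linear tests on $\sqrt Y$.

#### Codebook construction

Let $A=\min(P_{\max},P_{\rm avg})$, so that every point of $[0,A]^n$ is admissible. Put
$$r_0=\max\Big(2^{16},\frac{128}{\min(e_1,e_2)}\Big),\qquad d=r_0\sqrt{1+1/\lambda}.$$
Choose a maximal set $\mathcal C_0\subset[0,A]^n$ with $\|s(x)-s(x')\|\ge d$ for distinct $x,x'\in\mathcal C_0$. It is finite by compactness.

By maximality, $|\mathcal C_0|$ balls of radius $d$ cover $s([0,A]^n)$. The same then holds for each coordinate projection of this set. By (7), for $|I|=|J|=k$,
$$n^{k/2}\psi_{IJ}(A)\le|\mathcal C_0|\,(2\sqrt\pi\,d)^k\frac{n^{k/2}}{\Gamma(k/2+1)}\le|\mathcal C_0|\,(4ed)^n.$$
Here we used $\Gamma(k/2+1)\ge\int_n^\infty y^{k/2}e^{-y}dy\ge n^{k/2}e^{-n}$. Summing over the at most $2^{N+n}$ pairs $(I,J)$ gives
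$$|\mathcal C_0|\ge2^{-N-n}(4ed)^{-n}\Psi(A).\tag{16}$$

We remove the dependence of the noise level on the codeword by the classical square-root transform. For $Z\sim\mathrm{Pois}(m)$, let $\phi(m)=\mathbb E\sqrt Z$. Then $0\le\phi(m)\le\sqrt m$, and
$$\operatorname{Var}\sqrt Z\le\mathbb E(\sqrt Z-\sqrt m)^2\le\frac{\mathbb E(Z-m)^2}{m}=1.$$
For $m\ge\lambda$, termwise differentiation and Jensen's inequality give
$$\phi'(m)=\mathbb E\big[\sqrt{Z+1}-\sqrt Z\big]\ge\mathbb E\frac1{2\sqrt{Z+1}}\ge\frac1{2\sqrt{m+1}}\ge\frac{1}{\sqrt{1+1/\lambda}}\cdot\frac1{2\sqrt m}.$$
Put $u(x)=\phi(\mu(x))$. Integrating in each coordinate yields
$$\|u(x)-u(x')\|\ge\frac{\|s(x)-s(x')\|}{\sqrt{1+1/\lambda}}.$$
The points $u(x)$, $x\in\mathcal C_0$, therefore have pairwise distances in $[r_0,\Delta]$, where
$$\Delta=\max\big(r_0,\sqrt{N(\lambda+AG)}\big)=O(n).$$

**Lemma 2.** *Let $N\ge2$ and $\Delta\ge r_0\ge2^{16}$. Put $r_{\ell+1}=r_\ell^{5/4}$, and let $L$ be the least index with $r_L>\Delta$. Let $U\subset\mathbb R^N$ be finite, with pairwise distances in $[r_0,\Delta]$. Then there are a subset $U'$ with*
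$$|U'|\ge e^{-N/8}\Delta^{-7}|U|$$
*and vectors $v_\ell(u)$ of norm at most 1, for $u\in U'$ and $0\le\ell<L$, such that for all $u,u'\in U'$,*
$$r_\ell\le\|u-u'\|<r_{\ell+1}\quad\Longrightarrow\quad\langle u-u',v_\ell(u)\rangle\ge\sqrt{r_\ell}/4.$$

The proof is in Appendix B. Apply the lemma to $U=u(\mathcal C_0)$. Write $U'=\{u_1,\dots,u_M\}$ with $u_i=u(c_i)$ and $c_i\in\mathcal C_0$. By (16),
$$\log M\ge\log\Psi(A)-O(n).\tag{17}$$

#### Encoding

Message $i$ is sent as $c_i$.

#### Decoding

The receiver accepts message $j$ if the output lies in
$$\mathcal T_j=\Big\{y:\ \big|\langle\sqrt y-u_j,v_\ell(u_j)\rangle\big|\le\sqrt{r_\ell}/8\ \text{ for all }0\le\ell<L\Big\}.$$

#### Error Analysis

Suppose that $c_i$ is sent. The vector $\sqrt Y-u_i$ has independent centered coordinates of variance at most 1. For $\|v\|\le1$, Chebyshev's inequality gives
$$\Pr\Big(\big|\langle\sqrt Y-u_i,v\rangle\big|\ge\sqrt{r_\ell}/8\Big)\le64/r_\ell.\tag{18}$$
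Since $r_{\ell+1}\ge16r_\ell$, the type I error probability is at most $\sum_\ell64/r_\ell\le128/r_0\le e_1$.

For $j\ne i$, choose $\ell<L$ with $r_\ell\le\|u_j-u_i\|<r_{\ell+1}$, and put $v=v_\ell(u_j)$. If $Y\in\mathcal T_j$, then
$$\langle\sqrt Y-u_i,v\rangle=\langle u_j-u_i,v\rangle+\langle\sqrt Y-u_j,v\rangle\ge\sqrt{r_\ell}/8.$$
By (18), the type II error probability is at most $64/r_0\le e_2$. Thus (17) holds for $M^*$.

#### Lower Bounds in Theorem 2

Combining (17), (8) and (10) gives
$$\log M^*\ge\frac n2\log\frac n{\lambda+G}+n\int_0^1\log|\hat\rho(\theta)|\,d\theta-O(n).\tag{19}$$
Under (L), we have $\lambda+G\le(1+\lambda/\underline\rho)G$, and the integral is at least $\log\underline\rho$ by (15). This proves the lower bounds in (13) and in part (a).

For part (b), we use Ball's theorem [16] that every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, if $\xi_k$ are independent and uniform on $[0,1]$ and $w\ne0$, then $\sum_kw_k\xi_k$ has density at most $\sqrt2/\|w\|$.

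Draw the taps independently and uniformly from $[\bar\rho/2,\bar\rho]$. For each $\theta$, the real or the imaginary part of $\hat\rho(\theta)$ has the form $\sum_kw_k\rho_k$ with $\|w\|^2\ge K/2$. Its density is at most $4/(\bar\rho\sqrt K)$. Hence $|\hat\rho(\theta)|$ stochastically dominates a uniform variable on $[0,\bar\rho\sqrt K/8]$, and
$$\mathbb E\log|\hat\rho(\theta)|\ge\log\frac{\bar\rho\sqrt K}{8e}.$$
Since $\log|\hat\rho|$ is bounded above, we may exchange the expectation and the integral over $\theta$. Some tap vector therefore satisfies $\int_0^1\log|\hat\rho|\ge\frac12\log K-O(1)$. As $G\le\bar\rho K$, (19) gives $\log M^*\ge\frac n2\log n-O(n)$.

### 3.3 Converse Proof

The proof has two steps. **Step 1:** the points $s(c_i)$ lie in different cells of a fine grid. **Step 2:** we count the cells that they can occupy. Write $P=P_{\max}$. Only the peak constraint is used.

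**Lemma 3** (cf. [4, 5]). *Any DI code satisfies $\|s(c_i)-s(c_j)\|\ge\delta$ for $i\ne j$.*

*Proof.* The set $\mathcal T_i$ shows that the two output laws have total variation distance at least $\delta$. Summing the Poisson series gives
$$\sum_y\sqrt{V(y|c_i)V(y|c_j)}=e^{-\|s(c_i)-s(c_j)\|^2/2}.$$
By Cauchy–Schwarz, the squared total variation distance is at most one minus the square of this sum. Thus
$$\delta^2\le1-e^{-\|s(c_i)-s(c_j)\|^2}\le\|s(c_i)-s(c_j)\|^2.\qquad∎$$

Put
$$h=\frac{\delta}{2\sqrt n}.\tag{20}$$
A closed cube of side $h$ in $\mathbb R^N$ has diameter less than $\delta$. It therefore contains $s(c_i)$ for at most one $i$.

#### Arbitrary Taps

Let $\xi$ be uniform on $[0,h)^N$, and consider the closed cells of the grid $\xi+h\mathbb Z^N$. For $x\in[0,P]^n$, let $J(x)=\{j:0<x_j<P\}$. Call $x$ *marked* if there is a set $I$ with
$$|I|=|J(x)|,\qquad \det H_{I,J(x)}\ne0,\qquad s_I(x)\in\xi_I+h\mathbb Z^I.$$
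In particular, all corners of $[0,P]^n$ are marked.

We claim that every cell meeting $s([0,P]^n)$ contains the image of a marked point. Bounds on $s_t(x)$ are equivalent to bounds on the affine function $\mu_t(x)$. So the preimage of the cell in $[0,P]^n$ is a nonempty polytope. Let $x$ be one of its vertices.

Consider the rows $t$ of $H$ with $s_t(x)\in\xi_t+h\mathbb Z$, restricted to the columns $J(x)$. If their rank were less than $|J(x)|$, they would annihilate a nonzero vector supported on $J(x)$. We could then move $x$ slightly in both directions along that vector within the polytope, which is impossible at a vertex. So $x$ is marked, proving the claim.

A point belongs to at most $2^N$ cells. Hence, for every $\xi$, the code size $M$ is at most $2^N$ times the number of marked points.

To count these points, fix $I,J$ of size $k$ with $\det H_{IJ}\ne0$. Also fix the coordinates outside $J$, each at $0$ or $P$. The map $x_J\mapsto s_I(x)$ is injective, so the expected number of points sent into $\xi_I+h\mathbb Z^I$ is $h^{-k}$ times the volume of its image. The Jacobian (6) is largest when all the fixed coordinates are zero. The expected number is therefore at most
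$$(2h)^{-k}\psi_{IJ}(P)=\delta^{-k}n^{k/2}\psi_{IJ}(P).$$
Summing over $I$, $J$ and the at most $2^n$ choices of fixed coordinates gives
$$M^*\le2^{N+n}\delta^{-n}\Psi(P).\tag{21}$$
This completes the proof of Theorem 1.

#### The Upper Bound $1/2$

For every $x\ge0$,
$$\sum_jx_jF_{jj}(x)=\sum_t\frac{\sum_jH_{tj}^2x_j}{\lambda+\sum_jH_{tj}x_j}\le N\bar\rho.$$
For $|J|=k\ge1$, Hadamard's inequality and the arithmetic–geometric mean inequality give
$$\det F_J(x)\prod_{j\in J}x_j\le\prod_{j\in J}x_jF_{jj}(x)\le\Big(\frac{N\bar\rho}k\Big)^k\le e^N\bar\rho^{\,k}.$$
Since $\int_0^1y^{-1/2}dy=2$, we obtain
$$\Phi_n\le e^{N/2}\sum_J\big(2\sqrt{n\bar\rho}\big)^{|J|}=e^{N/2}\big(1+2\sqrt{n\bar\rho}\big)^n.$$
With (11), this proves the upper bounds in (13) and in part (b). Condition (L) was not needed.

#### Unimodal Taps

For unimodal taps with large gain, the sequence $s_t(x)$ varies slowly on average. This holds for every input, including inputs that keep the noise low over long stretches.

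**Lemma 4.** *Let the taps be unimodal with $G>0$, and put $s_0(x)=\sqrt\lambda$. For all $x\in[0,P]^n$,*
$$\sum_{t=1}^N|s_t(x)-s_{t-1}(x)|\le24\,n\bar\rho\sqrt{P/G}.$$

The proof is in Appendix C. Assign to a codeword $c$ the integers $q_t=\lfloor s_t(c)/h\rfloor$ for $0\le t\le N$. By Lemma 3 and (20), different codewords receive different sequences. As $q_0$ is fixed, they also receive different increment vectors $(q_t-q_{t-1})_{t=1}^N$.

By Lemma 4, these vectors have $\ell_1$ norm at most
$$B=N+\frac{24n\bar\rho}{h}\sqrt{\frac PG}\le N\Big(1+\frac{48\bar\rho}\delta\sqrt{\frac{Pn}G}\Big).$$
Counting signs and absolute values gives
$$M^*\le2^N\binom{N+\lfloor B\rfloor}N\le\big(2e(1+B/N)\big)^N.$$
Under (L), we have $1/\bar\rho\le n/G\le n/\underline\rho$. Since $K\log n=O(n)$,
$$\log M^*\le\frac N2\log\frac nG+O(n)=\frac n2\log\frac nG+O(n).$$
This proves part (a) and completes the proof of Theorem 2.

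## 4 Summary and Future Directions

We determined the DI capacity of the DTPC with fixed positive background intensity and at most $n^\kappa$ known, bounded taps. Under (L), its possible values form the interval $[(1-\kappa)/2,1/2]$. Within that interval, the value depends on the size and shape of the taps. Bounded gain costs nothing, and unimodal taps cost exactly half of the gain exponent. Irregular taps can avoid this loss altogether.

Three questions remain open here.

- **Further Closed Forms.** Formula (12) involves an $n$-dimensional maximization. Remark 2 shows that the natural spectral expression cannot always replace it. For which taps of unbounded gain can it?
- **Second-Order Term.** We have not determined the $O(n)$ term in (11).
- **Explicit Codes.** Our decoder uses $O(\log\log n)$ inner products per message, but the codebook comes from an existence argument and depends on the taps.

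## Appendix A: Proof of Lemma 1

**Proof of (9).** Put
$$b_J(x)=n^{|J|/2}\sqrt{\det F_J(x)}\prod_{j\in J}x_j.$$
Expansion in principal minors gives $\det(\mathrm{Id}+nXF(x)X)=\sum_Jb_J(x)^2$.

Fix $x\in[0,1]^n$. If $0\le x'\le x$, then $F(x)\preceq F(x')$. Restricting the integral in (4) to such $x'$ shows that the $J$-th term of $\Phi_n$ is at least $b_J(x)$. Hence $\Phi_n\ge\sum_Jb_J(x)\ge(\sum_Jb_J(x)^2)^{1/2}$. Maximizing over $x$ gives $\Phi_n\ge\Theta_n$.

For the other direction, let $\varepsilon=\lambda/(\lambda+G)$ and $\tilde x_j=\max(x_j,\varepsilon)$. Then $\mu_t(\tilde x)\le\mu_t(x)+\varepsilon G\le2\mu_t(x)$, so $F(x)\preceq2F(\tilde x)$. Since $b_J(\tilde x)\le\Theta_n$,
$$n^{|J|/2}\sqrt{\det F_J(x)}\le\Theta_n\prod_{j\in J}\frac{\sqrt2}{\max(x_j,\varepsilon)}.$$
Now integrate, using $\int_0^1dy/\max(y,\varepsilon)=1+\ln(1+G/\lambda)$, and sum over $J$.

**Proof of (10).** On $[0,1]^n$ we have
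$$\frac{H^{\mathsf T}H}{\lambda+G}\preceq F(x)\preceq\frac{H^{\mathsf T}H}\lambda.$$
Use $\Phi_n\ge\Theta_n$ with $x=(1,\dots,1)$ for a lower bound, and Cauchy–Schwarz over $J$ in (4) for an upper bound. This gives
$$\det\Big(\mathrm{Id}+\frac n{\lambda+G}H^{\mathsf T}H\Big)\le\Phi_n^2\le2^n\det\Big(\mathrm{Id}+\frac n\lambda H^{\mathsf T}H\Big).$$
It remains to prove, for $b>0$, the Szegő-type estimates
$$2nS(b)\le\log\det(\mathrm{Id}+bH^{\mathsf T}H)\le2NS(b).\tag{22}$$

Let $w_1,\dots,w_n$ be orthonormal eigenvectors of $\mathrm{Id}+bH^{\mathsf T}H$, with Fourier transforms $\hat w_i$. By Parseval's identity, the $i$-th eigenvalue is $\int_0^1(1+b|\hat\rho|^2)|\hat w_i|^2$, and $\int_0^1|\hat w_i|^2=1$. By Jensen's inequality, the logarithm of this eigenvalue is at least $\int_0^1|\hat w_i|^2\log(1+b|\hat\rho|^2)$. Summing over $i$ and using $\sum_i|\hat w_i(\theta)|^2=n$ proves the left inequality.

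For the right inequality, fix $\theta$ and put $\theta_m=\theta+m/N$ for $m\in[\![N]\!]$. The $N\times n$ matrix $\Omega$ with entries $\Omega_{mj}=N^{-1/2}e^{2\pi\mathrm ij\theta_m}$ has orthonormal columns. With $\Lambda=\operatorname{diag}(|\hat\rho(\theta_m)|^2)$, the discrete Parseval identity gives $H^{\mathsf T}H=\Omega^*\Lambda\Omega$. Since $\Omega\Omega^*\preceq\mathrm{Id}$,
$$\det(\mathrm{Id}+bH^{\mathsf T}H)=\det\big(\mathrm{Id}+b\Lambda^{1/2}\Omega\Omega^*\Lambda^{1/2}\big)\le\prod_{m=1}^N\big(1+b|\hat\rho(\theta_m)|^2\big).$$
Taking logarithms and integrating over $\theta$ proves (22). ∎

## Appendix B: Proof of Lemma 2

Fix a level $\ell<L$, and write $r=r_\ell$ and $D=r^{3/2}$. For $u\in U$, let $\mathcal B_u$ be the closed ball of radius $D+r^{5/4}$ about $u$. Draw $z_1,z_2,\dots$ independently and uniformly from one large ball containing all the $\mathcal B_u$.

Let $z(u)$ be the first of these points in $\mathcal B_u$. It exists almost surely and is uniform on $\mathcal B_u$. Say that $u$ *survives* this level if
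$$D^2-r^2/2\le\|u-z(u)\|^2\le D^2.$$
In that case put $v_\ell(u)=(u-z(u))/D$, which has norm at most 1. Since $N\ge2$, the survival probability is
$$\big(1+r^{-1/4}\big)^{-N}\Big(1-\Big(1-\frac1{2r}\Big)^{N/2}\Big)\ge\frac{e^{-Nr^{-1/4}}}{2r}.\tag{23}$$

Suppose that $u$ and $u'$ survive and $r\le\|u-u'\|<r^{5/4}$. By the triangle inequality, $z(u)\in\mathcal B_{u'}$ and $z(u')\in\mathcal B_u$. Each is the first point in its own ball, so they are the same point $z$. Therefore
$$2\langle u-u',u-z\rangle=\|u-u'\|^2+\|u-z\|^2-\|u'-z\|^2\ge r^2/2.$$
Dividing by $2D$ gives $\langle u-u',v_\ell(u)\rangle\ge\sqrt r/4$.

Run this experiment independently at each level, and let $U'$ consist of the points that survive all levels. Since $r_{\ell+1}\ge16r_\ell$,
$$\sum_\ell r_\ell^{-1/4}\le2r_0^{-1/4}\le1/8.$$
Also $2r_\ell\le r_\ell^{5/4}$ and $\sum_{\ell<L}\log r_\ell\le5\log r_{L-1}\le5\log\Delta$. Hence $\prod_{\ell<L}2r_\ell\le\Delta^7$.

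By (23), $\mathbb E|U'|\ge e^{-N/8}\Delta^{-7}|U|$. Some outcome has at least this many survivors. ∎

## Appendix C: Proof of Lemma 4

Extend $x$ by zero outside $[\![n]\!]$. In the sums below, terms with zero numerator are omitted.

**A window inequality.** Let $E$ be an interval of $m\le n$ integers that contains 0. We claim that
$$\sum_j\frac{x_j}{\sqrt{\sum_{k\in E}x_{j+k}}}\le6n\sqrt{\frac Pm}.\tag{24}$$
Let $q=\lceil m/2\rceil$. After reversing time if necessary, $E$ contains $\{-q+1,\dots,0\}$. Divide $[\![n]\!]$ into at most $2n/q$ consecutive blocks of length at most $q$.

Within a block, let $\sigma_j$ be the sum of its entries up to and including position $j$. The sum under the root in (24) is at least $\sigma_j$, and
$$\frac{x_j}{\sqrt{\sigma_j}}\le2\big(\sqrt{\sigma_j}-\sqrt{\sigma_j-x_j}\big).$$
These terms telescope, so each block contributes at most $2\sqrt{qP}$. The total is at most $4n\sqrt{P/q}\le6n\sqrt{P/m}$, which proves (24).

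**Decomposition into windows.** Let $\rho_*=\max_k\rho_k$. For $0<a<\rho_*$, unimodality makes $E_a=\{k:\rho_k>a\}$ a nonempty interval. Denote its length by $m(a)$ and its left endpoint by $k(a)$. Put $W_t(a)=\sum_{k\in E_a}x_{t-k}$. Then
$$\mu_t=\lambda+\int_0^{\rho_*}W_t(a)\,da,\qquad G=\int_0^{\rho_*}m(a)\,da,$$
and $W_t(a)-W_{t-1}(a)\le x_{t-k(a)}$. Since $s_t-s_{t-1}=(\mu_t-\mu_{t-1})/(s_t+s_{t-1})$, it follows that
$$(s_t-s_{t-1})^+\le\int_0^{\rho_*}\frac{x_{t-k(a)}}{\sqrt{\mu_t}}\,da.\tag{25}$$

Fix $a$, and put $G_a=\int_0^am(b)\,db$. Because $m$ is nonincreasing, $G_a\ge aG/\rho_*$. Let $\nu(db)=m(b)\,db/G_a$, a probability measure on $(0,a)$. Then
$$\mu_t\ge G_a\int\frac{W_t(b)}{m(b)}\,\nu(db).$$
For $b<a$ we have $k(a)\in E_b$, so $W_t(b)\ge x_{t-k(a)}$. Whenever $x_{t-k(a)}>0$, Jensen's inequality for $y\mapsto y^{-1/2}$ therefore gives
$$\frac1{\sqrt{\mu_t}}\le\frac1{\sqrt{G_a}}\int\sqrt{\frac{m(b)}{W_t(b)}}\,\nu(db).$$
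Multiply by $x_{t-k(a)}$ and sum over $t$. For each $b$, apply (24) with $j=t-k(a)$ and $E=k(a)-E_b$. This yields
$$\sum_t\frac{x_{t-k(a)}}{\sqrt{\mu_t}}\le6n\sqrt{\frac P{G_a}}\le6n\sqrt{\frac{P\rho_*}{aG}}.$$
Inserting this into (25) and integrating over $a$ gives
$$\sum_t(s_t-s_{t-1})^+\le12n\rho_*\sqrt{P/G}.$$
Finally, $s_0=s_{N+1}=\sqrt\lambda$, so the total decrease equals the total increase. Since $\rho_*\le\bar\rho$, the lemma follows. ∎
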